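\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Extremes of the off-diagonal array of $\beta$-Ensembles:\\ the Gaussian phase diagram and universality\\ at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest off-diagonal entries in the tridiagonal model of a $\beta$-Ensemble, where $\beta$ depends on the size $n$. For the Gaussian potential, we prove that their maximum has a Gumbel limit if and only if $n^{-2}\ll\beta\ll n$. In this range the extreme point process is asymptotically Poisson, and one explicit equation gives the normalization. We also find the limits at and beyond both thresholds. We then take any $C^1$ potential with $xV'(x)\sim\alpha v|x|^\alpha$ at infinity, where $\alpha,v>0$. The entries are then dependent, and in general not Markovian. When $n\beta$ is bounded, we prove that the same Poisson limit holds if and only if $n^2\beta\to\infty$. The maximum is then asymptotic to $(\kappa^{-1}\log(n^2\beta))^{1/\alpha}$, where $\kappa=2^{\min(\alpha,1)}v$.
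\end{abstract}

\noindent{\small\emph{Key words.} $\beta$-Ensembles, tridiagonal models, Poisson statistics, extreme value theory.\\
\emph{Mathematics Subject Classification.} 60B20, 60F05, 60G70.}

\section{Introduction}

The $\beta$-Ensemble with potential $V$ is the law on $\R^{n+1}$ with density proportional to
\begin{equation}\label{ens}
\prod_{j<k}|\lambda_j-\lambda_k|^\beta\prod_{j=0}^n e^{-V(\lambda_j)}.
\end{equation}
It is the spectral law of a random tridiagonal matrix
\[
J=\begin{pmatrix}
d_0&X_1&&\\
X_1&d_1&\ddots&\\
&\ddots&\ddots&X_n\\
&&X_n&d_n
\end{pmatrix},\qquad d_j\in\R,\quad X_i>0.
\]
For $V(x)=x^2/4$, Dumitriu and Edelman \cite{DE} showed that one can take independent entries $d_j\sim\mathcal N(0,2)$ and $X_i\sim\chi(i\beta)$. Reweighting by a function of the spectrum gives the model for other potentials (see \cite{KRV}):
\begin{equation}\label{model}
\p(\mathrm dJ)=\frac1Z e^{-\Tr V(J)}\,m(\mathrm dJ),\qquad
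m(\mathrm dJ)=\prod_{j=0}^n\mathrm dd_j\prod_{i=1}^nX_i^{s_i-1}\,\mathrm dX_i,
\end{equation}
with $s_i=i\beta$. When $s_i$ does not depend on $i$, (\ref{model}) is a generalized Gibbs ensemble of the open Toda chain (see \cite{Spohn,GM}).

This paper is about the largest values of the array $(X_i)_{i\le n}$ when $\beta=\beta_n$. The question comes from Pakzad \cite{Pak}. For the Gaussian potential, he studied the Poisson limit on $\R^+$ in three regimes:
\[
\frac1{n^2}\ll\beta\ll\frac1{n\log\log n},\qquad
\frac1{n\log\log n}\ll\beta\ll\frac1n,\qquad
n\beta=2\gamma\ \text{ with }\gamma\in(0,1).
\]
We go further in two directions. For the Gaussian potential, we treat every sequence $(\beta_n)$. For $n\beta$ bounded, we treat general potentials of power growth, for which independence is lost.

Some related results are known. At $\beta=2$, the chi array describes the moduli of Ginibre eigenvalues \cite{Kostlan}, whose maximum is asymptotically Gumbel \cite{Rider}. Bose, Dasgupta and Maulik \cite{BDM} classified the maxima of Gamma arrays that are identically distributed in each row. At high temperature, the extreme \emph{eigenvalues} are well understood: Lambert \cite{Lam} proved their Poisson limit for $V=|x|^\alpha$, and Dworaczek Guera and Memin \cite{DM} obtained large deviations for more general potentials and for tridiagonal matrices with independent entries. For polynomial $V$, the interaction in (\ref{model}) has finite range, and Mazzuca and Memin \cite{MM} derived central limit theorems with transfer operators. We know of no earlier result on the extreme entries of (\ref{model}) for a non-quadratic potential.

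We shall record the position of each extreme together with its size. Given sequences $a_n>0$, $b_n$ and a probability vector $(\pi_1,\dots,\pi_n)$, set
\[
\Xi_n=\sum_{i=1}^n\delta_{(\tau_i,\;a_n(X_i-b_n))},\qquad \tau_i=\pi_1+\dots+\pi_i.
\]
Let $\Pi$ be the Poisson process on $[0,1]\times\R$ with intensity $\mathrm d\tau\, e^{-x}\mathrm dx$. We write $\Xi_n\Rightarrow\Pi$ for convergence in law in the vague topology of $[0,1]\times(-\infty,+\infty]$. It implies that $a_n(\max_iX_i-b_n)$ converges to the Gumbel law. We say that the maximum \emph{has no Gumbel limit} if the latter convergence fails for every choice of $a_n>0$ and $b_n$.

We start with the Gaussian potential. Put $\gamma=n\beta/2$. For $y>\gamma$, define $L=L(y)=\log\frac{y}{1+\gamma}$ and
\begin{equation}\label{Phi}
\Phi_n(y)=\frac2\beta\,\frac{y^\gamma e^{-y}}{\Gamma(1+\gamma)(y-\gamma)}\int_0^\gamma(\gamma-t)e^{-tL}\,\mathrm dt.
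\end{equation}
The integral equals $\gamma^2\omega(\gamma L)$, where $\omega(u)=(u-1+e^{-u})/u^2$ and $\omega(0)=1/2$. For $0\le t\le\gamma$, the function $y^{\gamma-t}e^{-y}$ decreases on $(\gamma,\infty)$. Hence $\Phi_n$ decreases from $+\infty$ to $0$, and $\Phi_n(y)=1$ has a unique root $y_n>\gamma$.

\begin{Th}\label{T1}
Let $\beta=\beta_n>0$ and let $X_i\sim\chi(i\beta)$, $1\le i\le n$, be independent. If $n^{-2}\ll\beta\ll n$, then $\Xi_n\Rightarrow\Pi$ with
\[
b_n=\sqrt{2y_n},\qquad a_n=b_n-\frac{n\beta}{b_n},\qquad \pi_i\propto i\,e^{i\beta L(y_n)/2}.
\]
For every other sequence $(\beta_n)$, the maximum has no Gumbel limit.
\end{Th}

The remaining regimes complete the phase diagram. Every sequence $(\beta_n)$ has a subsequence covered by Theorem \ref{T1} or by the next statement.

\begin{Th}\label{T2}
Let $X_i\sim\chi(i\beta)$, $1\le i\le n$, be independent.
\begin{enumerate}
\item[(i)] If $n^2\beta\to0$, then $\sum_i\delta_{-\frac12n^2\beta\log X_i}$ converges to a Poisson process with intensity $\mathbf 1_{x>0}\,\mathrm dx$.
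\item[(ii)] If $n^2\beta\to\lambda\in(0,\infty)$, then $\sum_i\delta_{X_i}$ converges on $(0,\infty]$ to a Poisson process with intensity $\frac{\lambda}{2x}e^{-x^2/2}\mathrm dx$.
\item[(iii)] If $\beta/n\to\lambda\in(0,\infty]$, then $\sum_i\delta_{\sqrt2(X_i-\sqrt{n\beta})}$ converges on $(-\infty,\infty]$ to $\sum_{j\ge0}\delta_{\xi_j-j\sqrt{\lambda/2}}$, with $\xi_j$ independent standard Gaussians. For $\lambda=\infty$ the limit is $\delta_{\xi_0}$.
\end{enumerate}
\end{Th}

Parts (i) and (ii) are analogues of Theorems 2.7 and 2.6 in \cite{BDM}. A limit law of the kind in (iii) occurs for products of Ginibre matrices \cite{JQ}.

Our main result concerns dependent entries. We assume that
\begin{equation}\label{H}
V\in C^1(\R),\qquad xV'(x)\sim\alpha v|x|^\alpha\quad\text{as }|x|\to\infty,\qquad\text{for some }\alpha,v>0.
\end{equation}
This includes all confining polynomials, and $(1+x^2)^{\alpha/2}$ for every $\alpha>0$. No convexity or exact symmetry is required.

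\begin{Th}\label{T3}
Assume (\ref{H}) and let $J$ have law (\ref{model}), with exponents $s_i=s_{i,n}\in(0,S]$ for a fixed $S$. Put
\[
\sigma_n=\sum_{i=1}^ns_i,\qquad\kappa=2^{\min(\alpha,1)}v.
\]
If $\sigma_n\to\infty$, then $\Xi_n\Rightarrow\Pi$, where $b_n$ solves $\sum_i\p(X_i>b_n)=1$ and
\[
a_n=\alpha\kappa b_n^{\alpha-1},\qquad \pi_i=\p(X_i>b_n).
\]
Moreover $\kappa b_n^\alpha\sim\log\sigma_n$. If $\sigma_n\not\to\infty$, the maximum has no Gumbel limit.

In particular, for the $\beta$-Ensemble with $n\beta$ bounded, the Poisson limit holds if and only if $n^2\beta\to\infty$. In that case
\[
\frac{\max_iX_i}{(\log(n^2\beta))^{1/\alpha}}\longrightarrow\kappa^{-1/\alpha}\quad\text{in probability.}
\]
\end{Th}

\begin{rmk}
The constant $\kappa$ changes form at $\alpha=1$. For $\alpha>1$, the cheapest $2\times2$ block with off-diagonal entry $z$ has eigenvalues $z$ and $-z$. For $\alpha<1$, it has eigenvalues $\pm2z$ and $0$. For general $V$ we give the centering only as a quantile, with its first order, and we do not treat $n\beta\to\infty$.
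\end{rmk}

In the Gaussian case with $n\beta$ bounded, the centering has a closed form.

\begin{cor}\label{C}
Let $X_i\sim\chi(i\beta)$ be independent, with $\gamma=n\beta/2$ bounded and $N=n^2\beta\to\infty$. In Theorem \ref{T1} one may take $a_n=\sqrt{2\log N}$ and
\begin{equation}\label{expl}
\frac{b_n^2}2=\log\frac N2+(\gamma-1)\log\log N+\log\frac{\omega(\gamma\log\log N)}{\Gamma(1+\gamma)}.
\end{equation}
\end{cor}

\begin{proof}
By Lemma \ref{root} below, $y_n\to\infty$. The equation $\Phi_n(y_n)=1$ therefore reads
\[
\frac N2\,\frac{y_n^{\gamma-1}e^{-y_n}}{\Gamma(1+\gamma)}\,\omega(\gamma L(y_n))=1+o(1).
\]
Since $\omega(u)\asymp(1+u)^{-1}$ for $u\ge0$, we get $y_n\sim\log N$ and $L(y_n)\sim\log\log N$. As $\omega$ decreases and $u^2\omega(u)$ increases, $\omega(\gamma L(y_n))\sim\omega(\gamma\log\log N)$. So $y_n$ differs from the right side of (\ref{expl}) by $o(1)$. This changes $b_n$ by $o(1/a_n)$, and $a_n\sim\sqrt{2\log N}$.
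\end{proof}

\begin{rmk}
In the first regime of \cite{Pak}, formula (\ref{expl}) agrees with the result there, including the factor $1/4$ in the intensity. In the other two regimes it gives
\[
b_n^2/2=\log n+(\gamma-1)\log\log n-\log\log\log n-\log\Gamma(1+\gamma)+o(1).
\]
The centerings printed in the arXiv version of \cite{Pak} have $-2\gamma-1$ and $\gamma/2-1$, respectively, in place of $\gamma-1$. They need to be corrected accordingly.
\end{rmk}

Section \ref{S2} gives a criterion for Poisson convergence of dependent arrays. Sections \ref{S3} and \ref{S4} deal with the chi array. Section \ref{S5} proves Theorem \ref{T3}, using two transformations of the matrix. A local dilation yields sharp tail estimates without any knowledge of the marginals. An exchange between two independent copies, made at a small off-diagonal entry, yields mixing without any Markov property.

\section{Poisson limit for dependent arrays}\label{S2}

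The following is a form of Leadbetter's block method \cite{LLR}, with blocks of equal weight instead of equal length. For real random variables $Y_1,\dots,Y_n$, let $\rho_n(\ell)$ be the supremum of $|\Cov(f,g)|$ over all $p$ and all $[0,1]$-valued functions $f$ of $(Y_i)_{i\le p}$ and $g$ of $(Y_i)_{i>p+\ell}$.

\begin{Prop}\label{tool}
Let $(Y_i)_{i\le n}$ be a triangular array, and let $(\pi_i)_{i\le n}$ be positive probability vectors with partial sums $\tau_i$ and $\pi^*=\max_i\pi_i\to0$. Suppose that there are integers $k=k_n\to\infty$ and $\ell=\ell_n\ge0$ such that, for every $x\in\R$,
\begin{align}
&\sum_i\big|\p(Y_i>x)-\pi_ie^{-x}\big|\to0,\label{a}\\
&k\ell\pi^*+k\rho_n(\ell)\to0,\label{b}\\
&\sum_{i\ne j,\ |\tau_i-\tau_j|\le1/k}\p(Y_i>x,\,Y_j>x)\to0.\label{c}
\end{align}
Then $\sum_i\delta_{(\tau_i,Y_i)}\Rightarrow\Pi$. For independent variables, (\ref{a}) and $\pi^*\to0$ suffice.
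\end{Prop}

\begin{proof}
Let $\varphi\ge0$ be continuous on $[0,1]\times(-\infty,\infty]$ and vanish for $x\le x_0$. Put $Z_i=1-e^{-\varphi(\tau_i,Y_i)}\le\mathbf 1_{Y_i>x_0}$. By (\ref{a}) and $\pi^*\to0$, the mean measure converges on all rectangles $[0,\tau]\times(x,\infty]$. Hence
\[
\sum_i\E Z_i\to I:=\iint(1-e^{-\varphi})\,\mathrm d\tau\,e^{-x}\mathrm dx.
\]
It suffices to prove that the Laplace functional $\E\prod_i(1-Z_i)$ tends to $e^{-I}$.

For $1\le r\le k$, take the indices with $\tau_i\in(\frac{r-1}k,\frac rk]$ and delete the first $\ell$ of them, or all if there are fewer. Call the remaining set $B_r$. The deleted indices contribute at most $e^{-x_0}k\ell\pi^*+o(1)$ to $\sum_i\E Z_i$. Distinct nonempty blocks are separated by at least $\ell$ indices. So (\ref{b}) gives
\[
\E\prod_i(1-Z_i)=\prod_{r=1}^k\E\prod_{i\in B_r}(1-Z_i)+o(1).
\]
Let $q_r=\sum_{i\in B_r}\E Z_i$. By Bonferroni's inequality, the $r$-th factor differs from $1-q_r$ by at most $\sum_{i\ne j\in B_r}\E Z_iZ_j$. These errors sum to $o(1)$ by (\ref{c}). Finally, $\sum_rq_r\to I$ and $\max_rq_r\le e^{-x_0}(1/k+\pi^*)+o(1)\to0$. Thus the product tends to $e^{-I}$.

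For independent variables, take $\ell=0$ and any $k\to\infty$. By (\ref{a}), the sum in (\ref{c}) is at most $e^{-2x}(2/k+\pi^*)+o(1)$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}

Let $Q(a,y)=\Gamma(a)^{-1}\int_y^\infty t^{a-1}e^{-t}\mathrm dt$, so that $\p(X_i>z)=Q(i\beta/2,z^2/2)$. For $y>a>0$, differentiation shows that
\[
\frac{y^ae^{-y}}{y-a}=\int_y^\infty t^{a-1}e^{-t}\Big(1+\frac t{(t-a)^2}\Big)\mathrm dt.
\]
Since $t/(t-a)^2$ decreases for $t>a$, we get
\begin{equation}\label{inc}
Q(a,y)\le\frac{y^ae^{-y}}{\Gamma(a)(y-a)}\le\Big(1+\frac y{(y-a)^2}\Big)Q(a,y).
\end{equation}
For $y>\gamma$, we use the notation
\[
r(y)=\frac{y-\gamma}{\sqrt y},\qquad A(y)=\frac{y^\gamma e^{-y}}{\Gamma(1+\gamma)(y-\gamma)},\qquad f_y(t)=(\gamma-t)e^{-tL(y)}.
\]
Let $t_i=\gamma-i\beta/2$ and $w_i(y)=f_y(t_i)/\sum_jf_y(t_j)$. Then $\pi_i=w_i(y_n)$.

\begin{lem}\label{sum}
Let $y>\gamma$ depend on $n$, with $r(y)\to\infty$ and $\beta L(y)\to0$. Then
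\[
\sum_{i=1}^n\big|Q(i\beta/2,y)-\Phi_n(y)w_i(y)\big|=o(\Phi_n(y)).
\]
\end{lem}

\begin{proof}
Write $r=r(y)$, so that $y\ge r^2\to\infty$. For large $n$ we have $y-\gamma-1\ge r\sqrt y/2\ge r\sqrt{1+\gamma}/2$. Using $\log u\ge1-1/u$ and then the concavity of the logarithm, we obtain
\begin{equation}\label{Lbig}
L\,(y-\gamma)\ge r^2/2\to\infty,\qquad L\sqrt{1+\gamma}\ge\log(1+r/2)\to\infty.
\end{equation}
By (\ref{inc}), uniformly in $0\le t<\gamma$,
\begin{equation}\label{Qt}
Q(\gamma-t,y)=(1+O(r^{-2}))A(y)f_y(t)G(t),\qquad
G(t)=\frac{\Gamma(1+\gamma)(1+\gamma)^{-t}}{\Gamma(1+\gamma-t)}\,\frac{y-\gamma}{y-\gamma+t}.
\end{equation}
The bounds $\log u-1/u\le\Gamma'(u)/\Gamma(u)\le\log u$ give
\[
0\le-\log G(t)\le\frac{t(t+1)}{1+\gamma-t}+\frac t{y-\gamma}.
\]
So $G\le1$. By (\ref{Lbig}), for each fixed $T$, $G\to1$ uniformly on $t\le\min(\gamma,T/L)$. Since $f_y(t+u)\le e^{-uL}f_y(t)$, the indices with $t_i>T/L$ have total weight $\sum w_i(y)\le e^{-T}$. Letting $T\to\infty$, we find
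\[
\sum_i\big|Q(i\beta/2,y)-A(y)f_y(t_i)\big|=o\Big(A(y)\sum_if_y(t_i)\Big).
\]
It remains to evaluate the Riemann sum. The function $f_y$ decreases from $\gamma$ to $0$ on $[0,\gamma]$, and
\begin{equation}\label{intf}
c\,\gamma\min(\gamma,1/L)\le\int_0^\gamma f_y\le\gamma/L
\end{equation}
for a numerical constant $c>0$. Therefore
\begin{equation}\label{riem}
\frac\beta2\sum_if_y(t_i)=\big(1+O(n^{-1}+\beta L)\big)\int_0^\gamma f_y,
\end{equation}
which gives $A(y)\sum_if_y(t_i)\sim\Phi_n(y)$.
\end{proof}

The next lemma is where both thresholds appear.

\begin{lem}\label{root}
If $n^{-2}\ll\beta\ll n$, then $r(y_n)\to\infty$, $\beta L(y_n)\to0$ and $\max_iQ(i\beta/2,y_n)\to0$.
\end{lem}

\begin{proof}
For $y>\gamma$ we have $-r(y)^2\le\gamma\log(y/\gamma)-(y-\gamma)\le0$. Stirling's formula then gives
\begin{equation}\label{stir}
\frac{c\,e^{-r(y)^2}}{\sqrt{1+\gamma}}\le\frac{y^\gamma e^{-y}}{\Gamma(1+\gamma)}\le\frac C{\sqrt{1+\gamma}}.
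\end{equation}
Fix $R\ge2$ and let $y$ solve $r(y)=R$. Then $1<y-\gamma\le C_R\sqrt{1+\gamma}$ and $0<L\le C_R/\sqrt{1+\gamma}$. By (\ref{intf}) and (\ref{stir}),
\[
\Phi_n(y)\ge c_R\,\frac{n\min(\gamma,\sqrt{1+\gamma})}{1+\gamma}\ge c_R'\min\big(n^2\beta,\sqrt{n/\beta}\big)\to\infty.
\]
Since $\Phi_n$ decreases and $r$ increases, $r(y_n)>R$ for large $n$. Hence $r(y_n)\to\infty$.

By (\ref{stir}), $\gamma A(y_n)\le C/r(y_n)\to0$. The upper bound in (\ref{intf}) and $\Phi_n(y_n)=1$ give $\beta L(y_n)\le2\gamma A(y_n)\to0$. Finally, (\ref{Qt}) gives $\max_iQ(i\beta/2,y_n)=O(\gamma A(y_n))\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Assume $n^{-2}\ll\beta\ll n$, and write $y=y_n$, $r=r(y_n)$. The two lemmas give $\pi^*\to0$. Fix $x\in\R$ and put $y'=(b_n+x/a_n)^2/2$. Since $a_n=\sqrt2\,r$,
\[
y'-y=\frac{xy}{y-\gamma}+\frac{x^2}{4r^2},\qquad\frac{y'-y}{y-\gamma}=O(r^{-2}).
\]
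Thus $r(y')\sim r$, and $L(y')-L(y)=O(1/(y-\gamma))=o(L(y))$ by (\ref{Lbig}). Moreover,
\[
\log\frac{A(y')}{A(y)}=-(y'-y)\Big(1-\frac\gamma y\Big)+O\Big(\frac{\gamma}{(y-\gamma)^2}\Big)+o(1)=-x+o(1).
\]
As $\omega$ decreases and $u^2\omega(u)$ increases, $\int_0^\gamma f_{y'}\sim\int_0^\gamma f_y$. So $\Phi_n(y')\to e^{-x}$. The difference $f_{y'}-f_y$ has constant sign, so (\ref{riem}) also gives $\sum_i|w_i(y')-w_i(y)|\to0$. Lemma \ref{sum}, applied at $y'$, now yields (\ref{a}) for $Y_i=a_n(X_i-b_n)$. We conclude by Proposition \ref{tool}.

Suppose next that $n^{-2}\ll\beta\ll n$ fails. Along a subsequence, either $n^2\beta$ is bounded or $\beta/n\to\lambda\in(0,\infty]$. In the first case, Lemma \ref{nec} below, with $V=x^2/4$, excludes a Gumbel limit. In the second case, Theorem \ref{T2}(iii) gives a nondegenerate limit for the maximum, whose upper tail is $O(e^{-x^2/2})$. This law is not of Gumbel type, and the convergence of types theorem ends the proof. Neither of the two results just used depends on Theorem \ref{T1}.
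\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S4}

For independent variables, Poisson convergence follows once the expected numbers of exceedances converge and the individual exceedance probabilities tend to $0$ uniformly (see \cite[Section 2]{Pak}). We check this in (i) and (ii).

(i) Uniformly in $a,y\in(0,1]$,
\[
1-Q(a,y)=\frac1{\Gamma(1+a)}\Big(y^a-a\int_0^yt^{a-1}(1-e^{-t})\,\mathrm dt\Big)=y^a+O(a).
\]
Hence, for $x\ge0$,
\[
\p\big(-\tfrac12n^2\beta\log X_i<x\big)=1-e^{-2xi/n^2}+O(i\beta).
\]
These probabilities tend to $0$ uniformly, and their sum tends to $x$.

(ii) For fixed $x>0$, the chi density gives
\[
\p(X_i>x)=(1+o(1))\,i\beta\int_x^\infty t^{-1}e^{-t^2/2}\mathrm dt
\]
uniformly in $i$. Moreover $\sum_ii\beta\to\lambda/2$ and $n\beta\to0$.

(iii) By the central limit theorem, $\sqrt2(\chi(s)-\sqrt s)$ is asymptotically standard Gaussian as $s\to\infty$. For fixed $j\ge1$, we have $\sqrt2(\sqrt{n\beta}-\sqrt{(n-j)\beta})\to j\sqrt{\lambda/2}$. So any fixed number of the variables $X_n,X_{n-1},\dots$ have the announced joint limit.

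To discard the others, we use Chernoff's bound. For $y\ge a$,
\[
Q(a,y)\le e^{-(y-a-a\log(y/a))}\le e^{-(\sqrt y-\sqrt a)^2},
\]
that is, $\p(\chi(s)>\sqrt s+t)\le e^{-t^2/2}$ for $t\ge0$. Since $\sqrt{n\beta}-\sqrt{(n-j)\beta}\ge\frac j2\sqrt{\beta/n}$,
\[
\p\big(\sqrt2(X_{n-j}-\sqrt{n\beta})>x\big)\le\exp\Big(-\frac12\Big(\frac j2\sqrt{\frac\beta n}+\frac x{\sqrt2}\Big)_+^2\Big).
\]
The sum over $j\ge j_0$ tends to $0$ as $j_0\to\infty$, uniformly for large $n$. \qed

\section{Proof of Theorem \ref{T3}}\label{S5}

We may assume $S\ge1$. Constants $c,C>0$ may depend on $V$, $S$ and the auxiliary parameters $\eps,\eta,z_0$. They never depend on $n$, on the indices or on the exponents $s_i$.

Write $H(J)=\Tr V(J)$ and $\alpha'=\max(\alpha-1,0)<\alpha$. By (\ref{H}), $V(x)\sim v|x|^\alpha$, so $Z<\infty$. Also $|V'(x)|\le C(1+|x|)^{\alpha-1}$. The function $H$ is $C^1$, with $\mathrm dH=\Tr(V'(J)\,\mathrm dJ)$.

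For an interval $\Lambda\subset\{0,\dots,n\}$, let $P_\Lambda$ be the coordinate projection and $J_\Lambda$ the principal submatrix. Let $\Lambda^+$ be $\Lambda$ together with its neighbouring sites. The entry $X_i$ links the sites $i-1$ and $i$, and we put
\[
\Lambda_i(R)=\{i-1-R,\dots,i+R\}\cap\{0,\dots,n\}.
\]
If $q$ is a polynomial of degree at most $R$, then $q(J)$ and $q(J_{\Lambda_i(R)})$ have the same $2\times2$ block on $\{i-1,i\}$. Fix an even integer $R_0\ge2\alpha$. Let $W_i=\Lambda_i(R_0)$, and let $M_i$ be the largest modulus of an entry of $J_{W_i}$. For every unit vector $h$ supported on $\{i-1,i\}$, we then have
\begin{equation}\label{mom}
\langle h,J^{R_0}h\rangle\le(3M_i)^{R_0}.
\end{equation}

\subsection{Matrix inequalities}

\begin{lem}\label{mat}
Put $\kappa'=2^{\min(\alpha,1)/2}\kappa>\kappa$.
\begin{enumerate}
\item[(a)] For every interval $\Lambda$, $\Tr(P_{\Lambda^+}|J|^\alpha)\ge\Tr|J_\Lambda|^\alpha$.
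\item[(b)] If $X_i$ is an entry of $J_\Lambda$, then $v\Tr|J_\Lambda|^\alpha\ge\kappa X_i^\alpha$. If $X_i$ and $X_j$ are entries of $J_\Lambda$ with $|i-j|\in\{1,2\}$, then $v\Tr|J_\Lambda|^\alpha\ge\kappa'\min(X_i,X_j)^\alpha$.
\item[(c)] The derivatives of $H$ in $X_i$, $d_{i-1}$ and $d_i$ are bounded in modulus by $C(1+M_i)^{\alpha'}$.
\item[(d)] Let $K\ge1$, and suppose that the entries of $J_{W_i}$ other than $X_i$ are bounded by $K$. As $X_i$ varies in $[0,K]$, the oscillation of $H$ is at most $CK^\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose an orthonormal basis $(f_k)$ of the range of $P_\Lambda$ such that the vectors $Jf_k$ are orthogonal. The numbers $u_k=\|Jf_k\|$ are the singular values of $J$ restricted to this range, so they dominate those of $J_\Lambda$. The vectors $h_k=Jf_k/u_k$, for $u_k>0$, are orthonormal and supported on $\Lambda^+$. By Jensen's inequality,
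\[
\langle h_k,|J|^\alpha h_k\rangle=u_k^{-2}\langle f_k,(J^2)^{1+\alpha/2}f_k\rangle\ge u_k^\alpha.
\]
Summing over $k$ proves (a).

(b) Let $B$ be symmetric, let $f_1,f_1',\dots,f_p,f_p'$ be orthonormal, and put $u_k=|\langle f_k,Bf_k'\rangle|$. We claim that
\[
\Tr|B|^\alpha\ge2\sum_ku_k^\alpha\quad(\alpha\ge1),\qquad
\Tr|B|^\alpha\ge\Big(2\sum_ku_k\Big)^\alpha\quad(\alpha\le1).
\]
For $\alpha\ge1$, Jensen's inequality gives $\Tr|B|^\alpha\ge\sum_h|\langle h,Bh\rangle|^\alpha$, where $h$ runs over the vectors $(f_k\pm f_k')/\sqrt2$. The two values of $\langle h,Bh\rangle$ for a given $k$ differ by $2u_k$, and convexity gives the claim. For $\alpha\le1$, use $\Tr|B|^\alpha\ge(\Tr|B|)^\alpha$ and the case $\alpha=1$.

Apply this to $B=J_\Lambda$. For one entry, take the pair $(e_{i-1},e_i)$ of basis vectors. For $j=i+1$, take the pair $((e_{i-1}+e_{i+1})/\sqrt2,\,e_i)$. For $j=i+2$, take the two pairs $(e_{i-1},e_i)$ and $(e_{i+1},e_{i+2})$.

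(c) These derivatives are $2V'(J)_{i-1,i}$, $V'(J)_{i-1,i-1}$ and $V'(J)_{ii}$. By (\ref{mom}) and Jensen's inequality, $|\langle h,V'(J)h\rangle|\le C(1+M_i)^{\alpha'}$ for all unit vectors $h$ supported on $\{i-1,i\}$. The bound follows by polarization.

(d) For $\alpha\ge1$ this follows from (c). Let $\alpha<1$. A change of $X_i$ by $u$ is the sum of two rank one perturbations of norm $|u|$. By interlacing, under each of them the eigenvalues sweep intervals with disjoint interiors and total length $|u|$. So $H$ changes by at most
\[
2\sup_{\operatorname{Leb}(E)=|u|}\int_E|V'|\le C(1+|u|)^\alpha.\qedhere
\]
\end{proof}

\subsection{Local dilation and tail estimates}

For an interval $\Lambda$, define
\[
T_t^\Lambda J=e^{tP_\Lambda/2}Je^{tP_\Lambda/2}.
\]
This map multiplies each entry by $e^t$, $e^{t/2}$ or $1$. Hence $m(T^\Lambda_tA)=e^{Dt}m(A)$ for every event $A$, with $0\le D\le(1+S)|\Lambda|$. Put $U(x)=xV'(x)$. Since $J$ commutes with $V'(J)$, we have the exact identity
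\[
\frac{\mathrm d}{\mathrm dt}H(T_t^\Lambda J)=\Tr\big(P_\Lambda U(T_t^\Lambda J)\big).
\]
A change of variables gives
\begin{equation}\label{dil}
\p(T_t^\Lambda A)=e^{Dt}\,\E\Big[\mathbf 1_A\exp\Big(-\int_0^t\Tr\big(P_\Lambda U(T_r^\Lambda J)\big)\,\mathrm dr\Big)\Big].
\end{equation}
By (\ref{H}), for every $\eps\in(0,1)$,
\begin{equation}\label{U}
(1-\eps)\alpha v|x|^\alpha-C\le U(x)\le(1+\eps)\alpha v|x|^\alpha+C.
\end{equation}

\begin{lem}\label{dilate}
Let $F\ge0$ be a function of $J_\Lambda$, positively homogeneous of degree one, such that $v\Tr|J_\Lambda|^\alpha\ge\kappa_0F^\alpha$ for some $\kappa_0>0$. Let $B$ be an event invariant under all the maps $T_t^{\Lambda^+}$. For $\eps\in(0,1)$ and $1\le z\le z'$,
\[
\p(F>z',B)\le(z'/z)^{C|\Lambda|}\,e^{-(1-\eps)\kappa_0(z'^\alpha-z^\alpha)}\,\p(F>z,B).
\]
\end{lem}

\begin{proof}
Write $T_t=T_t^{\Lambda^+}$, $e^t=z'/z$ and $A=\{F>z\}\cap B$. Since $(T_rJ)_\Lambda=e^rJ_\Lambda$, we have $T_tA=\{F>z'\}\cap B$. On $A$, Lemma \ref{mat}(a) and (\ref{U}) give
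\[
\Tr\big(P_{\Lambda^+}U(T_rJ)\big)\ge(1-\eps)\alpha\kappa_0z^\alpha e^{\alpha r}-C|\Lambda|.
\]
Insert this in (\ref{dil}).
\end{proof}

Taking $F=|d_j|$ or $F=X_i$ in this lemma, we obtain
\begin{equation}\label{rough}
\p(M_i>z)\le Ce^{-cz^\alpha},\qquad z\ge0.
\end{equation}
Since $\alpha'<\alpha$, all exponential moments of $(1+M_i)^{\alpha'}$ are bounded uniformly in $i$ and $n$.

We now sharpen this bound. The factors $s_i$ below are essential, because $\sigma_n$ may grow arbitrarily slowly.

\begin{lem}\label{upper}
For $z_0\ge1$ and $0<z<z'\le z_0$,
\begin{equation}\label{anti}
\p(z<X_i\le z')\le Cs_i\log(z'/z).
\end{equation}
For $\eps>0$ and $z\ge1$,
\begin{align}
\p(X_i>z)&\le Cs_i\,e^{-(\kappa-\eps)z^\alpha},\label{one}\\
\p(X_i>z,X_j>z)&\le Cs_i\,e^{-(\kappa'-\eps)z^\alpha}&&\text{if }|i-j|\in\{1,2\},\label{near}\\
\p(X_i>z,X_j>z)&\le Cs_is_j\,e^{-2(\kappa-\eps)z^\alpha}&&\text{if }|i-j|\ge3.\label{far}
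\end{align}
\end{lem}

\begin{proof}
Condition on all entries except $X_i$. The conditional density is proportional to $x^{s_i-1}e^{-H}$. By Lemma \ref{mat}(c), the oscillation of $H$ over $x\in(0,z_0]$ is at most $C(1+M_i)^{\alpha'}$. Comparing the interval $(z,z']$ with $(0,1]$, we get
\[
\p(z<X_i\le z')\le(z'^{s_i}-z^{s_i})\,\E e^{C(1+M_i)^{\alpha'}}\le Cs_i\log(z'/z).
\]
This is (\ref{anti}). Conditioning on all entries except $X_i$ and $X_j$ gives, in the same way,
\begin{equation}\label{two}
\p\big(X_i,X_j\in(1,z_0]\big)\le Cs_is_j,\qquad i\ne j.
\end{equation}

Take $F=X_i$, $\Lambda=\{i-1,i\}$ and $\kappa_0=\kappa$ in Lemma \ref{dilate}, as allowed by Lemma \ref{mat}(b). The event $B$ may be the whole space, or any event determined by an $X_j$ with $|i-j|\ge3$. For a large constant $z_0$, we find $\p(X_i>z_0,B)\le\frac12\p(X_i>1,B)$, and so
\[
\p(X_i>1,B)\le2\,\p(1<X_i\le z_0,B).
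\]
With (\ref{anti}), this gives $\p(X_i>1)\le Cs_i$. Used twice, with (\ref{two}), it gives $\p(X_i>1,X_j>1)\le Cs_is_j$ for $|i-j|\ge3$.

Now apply Lemma \ref{dilate} between the levels $1$ and $z$. One application gives (\ref{one}). Two successive applications, at $i$ and at $j$, give (\ref{far}). For (\ref{near}), take $F=\min(X_i,X_j)$ and $\kappa_0=\kappa'$, with $\Lambda$ the smallest interval carrying both entries, and use $\p(F>1)\le\p(X_i>1)$.
\end{proof}

The exponent in (\ref{one}) is the right one.

\begin{lem}\label{lower}
For $\eps>0$ and $z\ge1$, $\p(X_i>z)\ge c\,s_i\,e^{-(\kappa+\eps)z^\alpha}$.
\end{lem}

\begin{proof}
By (\ref{rough}), there is a constant $K\ge1$ with $\p(M_i\le K)\ge1/2$. Fix all entries except the triple $\zeta=(d_{i-1},d_i,X_i)$, and assume that the fixed entries of $J_{W_i}$ are bounded by $K$. All estimates below are uniform in the fixed entries.

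Let $J(t)$ be the matrix with $\zeta=\zeta_t$, where $\zeta_t=(0,0,t)$ if $\alpha\ge1$ and $\zeta_t=(t,t,t)$ if $\alpha<1$. Its block on $\{i-1,i\}$ has eigenvectors $h_\pm=(e_{i-1}\pm e_i)/\sqrt2$ and eigenvalues $t\mu_\pm$. Here $(\mu_+,\mu_-)$ is $(1,-1)$ or $(2,0)$, respectively. In both cases $v(|\mu_+|^\alpha+|\mu_-|^\alpha)=\kappa$, and
\[
\frac{\mathrm d}{\mathrm dt}H(J(t))=\sum_\pm\mu_\pm\langle h_\pm,V'(J(t))h_\pm\rangle.
\]
Fix a sign for which $\mu=\mu_\pm\ne0$, and let $\nu$ be the spectral measure of $J(t)/t$ at $h_\pm$, for $t\ge1$. Since $\|(J(t)-t\mu)h_\pm\|\le K$, we have $\int(y-\mu)^2\mathrm d\nu\le K^2/t^2$. By (\ref{mom}), $\int y^{R_0}\mathrm d\nu\le C$. For fixed $\delta\in(0,1/2)$, the Cauchy--Schwarz and Chebyshev inequalities give
\[
t^{1-\alpha}\int_{|y-\mu|>\delta}|V'(ty)|\,\mathrm d\nu(y)\le\frac C\delta\,t^{\alpha'-\alpha}\to0.
\]
On $|y-\mu|\le\delta$, the function $t^{1-\alpha}V'(ty)$ converges uniformly to $\alpha v\operatorname{sgn}(y)|y|^{\alpha-1}$. Letting $t\to\infty$ and then $\delta\to0$, we obtain
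\[
\frac{\mathrm d}{\mathrm dt}H(J(t))=(\alpha\kappa+o(1))\,t^{\alpha-1}.
\]
Integrate this, and use Lemma \ref{mat}(c) for bounded $t$ and for bounded perturbations of $\zeta_z$. For all $\zeta\in\zeta_z+(0,1)^3$, we get
\[
H\le H(J(0))+(\kappa+\eps/2)z^\alpha+C.
\]
On this cube, $X_i>z$ and $X_i^{s_i-1}\ge1/(z+1)$. So the integral of $X_i^{s_i-1}e^{-H}$ over it is at least $c\,e^{-H(J(0))-(\kappa+\eps)z^\alpha}$. On the other hand, by Lemma \ref{mat}(c), the integral over triples bounded by $K$ is at most $Cs_i^{-1}e^{-H(J(0))}$. Integrating this comparison over the fixed entries gives
\[
\p(X_i>z)\ge c\,s_i\,e^{-(\kappa+\eps)z^\alpha}\,\p(M_i\le K).\qedhere
\]
\end{proof}

These bounds identify the tail only up to a factor $e^{o(z^\alpha)}$. A second use of the dilation turns them into an exact asymptotic for ratios.

\begin{Prop}\label{ratio}
As $z\to\infty$,
\[
\frac{\p\big(X_i>z+x/(\alpha\kappa z^{\alpha-1})\big)}{\p(X_i>z)}\longrightarrow e^{-x},
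\]
uniformly in $n$, $i$, the exponents, and $x$ in compact subsets of $[0,\infty)$.
\end{Prop}

\begin{proof}
Define $t\ge0$ by $e^t=1+x/(\alpha\kappa z^\alpha)$. Then $t\to0$ and $\kappa z^\alpha(e^{\alpha t}-1)\to x$. The upper bound follows from Lemma \ref{dilate} with $F=X_i$, since $\eps$ is arbitrary.

For the lower bound, fix $\eta\in(0,1)$ and let $y_0=((\kappa+1)/v)^{1/\alpha}$. There is a polynomial $q$ such that
\[
q(y)\ge|y|^\alpha\ \text{ on }\R,\qquad q(y)\le|y|^\alpha+\eta\ \text{ on }[-y_0,y_0].
\]
Indeed, approximate $|y|^\alpha$ from above within $\eta/2$ on $[-2y_0,2y_0]$, and add $\frac\eta2(y/y_0)^{2p}$ with $p$ large. Let $\Lambda=\Lambda_i(\deg q)$ and
\[
A=\big\{X_i>z,\ v\Tr|J_\Lambda|^\alpha\le(\kappa+\eta)z^\alpha\big\}.
\]
Then $\{X_i>z\}\setminus A=\{F>z\}$, where
\[
F=\min\Big(X_i,\ \Big(\frac{v\Tr|J_\Lambda|^\alpha}{\kappa+\eta}\Big)^{1/\alpha}\Big).
\]
Lemma \ref{dilate} applies with $\kappa_0=\kappa+\eta$, and $\p(F>1)\le\p(X_i>1)\le Cs_i$. Hence $\p(F>z)\le Cs_ie^{-(\kappa+\eta/2)z^\alpha}$. By Lemma \ref{lower},
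\begin{equation}\label{typ}
\p(A)=(1-o(1))\,\p(X_i>z).
\end{equation}

Now dilate on the two sites $\{i-1,i\}$ only. Write $T_r$ for this map and $P$ for the projection on these sites. For $r\ge0$, the singular values of $(T_rJ)_\Lambda$ are at most $e^r$ times those of $J_\Lambda$. So, on $A$, the matrix $B_r=(T_rJ)_\Lambda/(ze^r)$ satisfies $v\Tr|B_r|^\alpha\le\kappa+\eta$. In particular its spectrum lies in $[-y_0,y_0]$. By the locality of polynomials,
\[
\Tr\Big(P\Big|\frac{T_rJ}{ze^r}\Big|^\alpha\Big)\le\Tr\Big(P\,q\Big(\frac{T_rJ}{ze^r}\Big)\Big)=\Tr\big(P\,q(B_r)\big)\le\frac{\kappa+\eta}v+2\eta.
\]
Since $T_tA\subset\{X_i>ze^t\}$, formulas (\ref{dil}) and (\ref{U}) give
\[
\p(X_i>ze^t)\ge\p(A)\exp\big(-Ct-(1+\eta)(\kappa+\eta+2v\eta)z^\alpha(e^{\alpha t}-1)\big).
\]
Use (\ref{typ}), let $z\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{Mixing}

When $V$ is not a polynomial, the interaction has in general infinite range. However, $H$ splits exactly into two parts when an off-diagonal entry vanishes. We exploit this with two copies of the matrix, in the spirit of van den Berg's disagreement argument \cite{vdB}.

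\begin{Prop}\label{mix}
There is $\theta=\theta(V,S)\in(0,1]$ such that the array $(X_i)$ satisfies $\rho_n(\ell)\le C\ell^{-\theta}$ for all $n$ and $\ell\ge1$.
\end{Prop}

\begin{proof}
We may assume that $\ell$ is large and that $I=\{p+1,\dots,p+\ell\}\subset\{1,\dots,n\}$. Let $J'$ be an independent copy of $J$, and put $\delta=\ell^{-1/(4S)}$. Call $i\in I$ a \emph{cut} if $X_i<\delta$ and $X_i'<\delta$. Let $\mathcal N$ be the number of cuts.

\emph{Step 1: a cut exists with high probability.} Let $K\ge1$ and $G_i=\{M_i\le K,\,M_i'\le K\}$. Condition on all entries of both matrices except $X_i$ and $X_i'$. Suppose that there is no cut other than possibly $i$, and that the conditioned entries of $J_{W_i}$ and $J'_{W_i}$ are bounded by $K$. By Lemma \ref{mat}(d), the conditional probability of $\{X_i,X_i'\le K\}$ is at most
\[
\Theta=e^{CK^\alpha}(K/\delta)^{2S}
\]
times that of $\{X_i,X_i'<\delta\}$. Consequently,
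\[
\p(\mathcal N=0,\,G_i)\le\Theta\,\p(i\text{ is the only cut}).
\]
The events on the right are disjoint as $i$ varies. Summing over $i\in I$ and using (\ref{rough}), we get
\[
\p(\mathcal N=0)\le\Theta/\ell+Ce^{-cK^\alpha}.
\]
Choose $K^\alpha=c_1\log\ell$, with a constant $c_1>0$ so small that $\Theta\le\ell^{3/4}$ for large $\ell$. Then $\p(\mathcal N=0)\le C\ell^{-c}$.

\emph{Step 2: exchange at the first cut.} Put $K_1=(\log\ell)^{2/\alpha}$ and
\[
E=\{\mathcal N\ge1\}\cap\{M_i\le K_1\text{ and }M_i'\le K_1\text{ for all }i\in I\}.
\]
By Step 1 and (\ref{rough}), $\p(E^c)\le C\ell^{-c}$. On $E$, let $i$ be the first cut. Let $\Psi$ exchange $d_j$ with $d_j'$ for $j\ge i$, and $X_j$ with $X_j'$ for $j>i$. This map preserves the set of cuts and the event $E$. It is therefore an involution of $E$, and it preserves $m\otimes m$.

If $X_i$ and $X_i'$ are replaced by $0$, both matrices become block diagonal, and the exchange leaves $H(J)+H(J')$ unchanged. By Lemma \ref{mat}(c), it follows that on $E$ the map $\Psi$ changes $H(J)+H(J')$ by at most $C\delta K_1^{\alpha'}$.

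Let $f,g$ be as in the definition of $\rho_n(\ell)$. We have
\[
\Cov(f,g)=\E\big[f(J)(g(J)-g(J'))\big].
\]
The integrand is bounded by $1$ and changes sign under $\Psi$. Hence
\[
|\Cov(f,g)|\le\p(E^c)+e^{C\delta K_1^{\alpha'}}-1\le C\ell^{-\theta}
\]
for a suitable $\theta\in(0,1]$.
\end{proof}

\subsection{Conclusion}

Assume that $\sigma=\sigma_n\to\infty$. The function $z\mapsto\sum_i\p(X_i>z)$ decreases continuously and strictly from $n$ to $0$, so $b_n$ is well defined for $n\ge2$. By (\ref{one}) and Lemma \ref{lower}, $b_n\to\infty$ and
\[
\kappa b_n^\alpha\sim\log\sigma,\qquad\pi_i=s_i\,\sigma^{-1+o(1)}\quad\text{uniformly in }i.
\]
In particular $\pi^*\le\sigma^{-1+o(1)}$. We check the three conditions of Proposition \ref{tool} for $Y_i=a_n(X_i-b_n)$, with
\[
k=\lceil\sigma^{\theta/4}\rceil,\qquad\ell=\lceil\sigma^{1/2}\rceil.
\]
Fix $x\in\R$ and put $u=b_n+x/a_n\sim b_n$. Apply Proposition \ref{ratio} with $z=b_n$ if $x\ge0$, and with $z=u$ if $x<0$. It gives $\p(Y_i>x)=(1+o(1))\pi_ie^{-x}$ uniformly in $i$, which proves (\ref{a}). By Proposition \ref{mix},
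\[
k\ell\pi^*+k\rho_n(\ell)\le\sigma^{-1/4+o(1)}+C\sigma^{-\theta/4},
\]
which proves (\ref{b}).

It remains to bound the sum in (\ref{c}). By (\ref{near}), the pairs with $|i-j|\le2$ contribute at most $\sigma^{1-\kappa'/\kappa+o(1)}\to0$. By (\ref{far}), every other pair satisfies $\p(X_i>u,X_j>u)\le\sigma^{o(1)}\pi_i\pi_j$, uniformly in $i$ and $j$. These pairs contribute at most $\sigma^{o(1)}(2/k+\pi^*)\to0$. Thus $\Xi_n\Rightarrow\Pi$.

Since $a_nb_n\to\infty$, we also obtain $\max_iX_i/b_n\to1$ in probability. For the $\beta$-Ensemble, $\sigma_n=n(n+1)\beta/2$. The following lemma completes the proof of Theorem \ref{T3}.

\begin{lem}\label{nec}
Assume (\ref{H}). If $\max_is_i$ and $\sigma_n$ are bounded along a subsequence, the maximum has no Gumbel limit.
\end{lem}

\begin{proof}
Work along the subsequence, and put $X^*=\max_iX_i$. By (\ref{one}), $X^*$ is tight. Suppose that $a_n(X^*-b_n)$ converges to the Gumbel law, for some $a_n>0$ and $b_n$. Since $X^*>0$ and the Gumbel law is unbounded below, $a_nb_n\to+\infty$. Hence $b_n>0$ for large $n$, and $X^*/b_n\to1$ in probability. By tightness, $b_n$ is bounded. Then (\ref{anti}) gives, for $t\in(0,1]$,
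\[
\p\big(b_ne^{-t}<X^*\le b_ne^t\big)\le C\sigma_nt.
\]
For a small fixed $t$ the right side stays below $1/2$, while the left side tends to $1$. This is a contradiction.
\end{proof}

\end{document}
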